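\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Xh}{\widehat{X}}

\begin{document}

\title{A short proof of the multivariate Costa\\
entropy power inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payar\'o and Palomar showed that the entropy power of an arbitrary
random vector observed in independent white Gaussian noise is jointly
concave in the power gains of its components, and they computed the
Hessian matrix. We give a short, self-contained proof. The Hessian of
the entropy is obtained by differentiating the squared estimation
error once and applying the orthogonality principle. Concavity of the
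entropy power then follows by completing a square. No integration by
parts is needed. The Hessian formulas are proved at positive gains
whenever the output entropy is finite, with no moment assumption, and
also at zero gains when the input has finite fourth moments.
\end{abstract}

\section{Introduction}

A random vector $Y\in\R^n$ with density $p_Y$ has differential entropy
$h(Y)=-\E\{\log p_Y(Y)\}$, measured in nats, and entropy power
\begin{equation}\label{eq:EP}
N(Y)=\frac{1}{2\pi e}\exp\Big(\frac{2}{n}h(Y)\Big).
\end{equation}
With this normalization, white Gaussian noise of variance $\sigma^2$
per component has entropy power $\sigma^2$.

\subsection{Shannon's and Costa's entropy power inequalities}

Shannon's entropy power inequality (EPI) \cite{shannon} says that $N$
is superadditive on independent summands. It was proved by Stam
\cite{stam}, and a proof through the minimum mean-square error (MMSE)
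was found by Verd\'u and Guo \cite{verdu}.

When one summand $W$ is Gaussian, Costa \cite{costa} obtained more:
both $N(X+\sqrt t\,W)$ and $N(\sqrt t\,X+W)$ are concave in $t$.
Shorter proofs of Costa's EPI appear in
\cite{dembo,villani,guo06,rioul}.

\subsection{The multivariate EPI}

Let $X\in\R^n$ have an arbitrary law $\mu$, let
$W\sim\mathcal N(0,I)$ be independent of $X$,\footnote{A different
noise variance does not affect concavity, because
$N(\Lambda^{1/2}X+\sigma W)=\sigma^2N(\Lambda^{1/2}X/\sigma+W)$.}
and put
\begin{equation}\label{eq:model}
Y=\Lambda^{1/2}X+W,\qquad
\Lambda=\diag(\lambda),\quad \lambda\in[0,\infty)^n.
\end{equation}
Payar\'o and Palomar \cite[Th.~2]{pp08} proved that $N(Y)$ is concave
in the vector $\lambda$ and expressed its Hessian through the
conditional covariance of $X$ given $Y$.

Their proof has two parts. The first finds the Hessian of $h(Y)$ by
passing to the noise variances $1/\lambda_i$ and using de Bruijn's
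identity together with a multivariate form of the second-derivative
formula in \cite{costa,villani}. Details are deferred to a companion
paper; see \cite{pp09}. The second part determines the sign of the
Hessian of $N(Y)$ by a chain of matrix inequalities built on the Schur
product theorem and Schur complements.

Other routes to the first part are known. For a scalar input, Guo, Wu,
Shamai, and Verd\'u \cite{gwsv} prove that the MMSE is smooth and then
combine a low signal-to-noise expansion with an incremental channel.
In stochastic localization \cite{eldan}, the evolution of the
conditional covariance comes from It\^o's formula. The literature on
statistical inference uses Gaussian integration by parts and replicas
of the input, as in \cite{mourrat}. For a matrix signal-to-noise
ratio, the Hessian of the mutual information is given in
\cite{reeves}.

\subsection{Aim of the paper}

Our purpose is to prove the theorem of \cite{pp08}, Hessian formula
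included, without any of these tools. We hold $X$ and $W$ fixed and
take one derivative of each of two random variables: $-\log p_Y(Y)$
and the squared estimation error. Each derivative has two terms. One
gives the desired formula, and the other has mean zero by the
orthogonality principle. The whole calculation consists of
equations \eqref{eq:score}--\eqref{eq:dU} below.

The closest earlier argument is that of Han and Song \cite{han}, who
differentiate at fixed $(X,W)$ and use orthogonality to obtain the
first derivative of the entropy, that is, the I-MMSE relation of
\cite{guo05,palomar}. Our observation is that the second derivative
costs no more than the first, provided that one differentiates the
squared error and not the conditional variance. For the sign, we adapt
the completion of a square that Villani \cite{villani} used for a
scalar parameter. This replaces all the matrix lemmas of \cite{pp08}.
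None of the results cited above is assumed in the proof.

\section{Mathematical preliminaries}

This section fixes notation and gives three routine lemmas, whose only
role is to justify limits for an arbitrary law $\mu$. We write
$\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise
product of matrices. We call $\lambda$ \emph{positive} if all its
entries are positive, and we set $s_i=\sqrt{\lambda_i}$.

For $x\in\R^n$, define
\begin{gather}
v=Y-\Lambda^{1/2}x=\Lambda^{1/2}(X-x)+W,\label{eq:v}\\
q=e^{-\|v\|^2/2},\qquad L=-\log\int q\,\mu(dx).\nonumber
\end{gather}
Then $L\ge0$ and $p_Y(Y)=(2\pi)^{-n/2}e^{-L}$, so that
\begin{equation}\label{eq:hL}
h(Y)=\tfrac n2\log 2\pi+\E\{L\}.
\end{equation}
In particular, $h(Y)$ is always defined, though it may be $+\infty$.

For positive $\lambda$, denote posterior averages by
\[
\av{f}=\frac{\int f\,q\,\mu(dx)}{\int q\,\mu(dx)}.
\]
Only $x$ is integrated here, while $X$ and $W$ act as constants.
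Polynomials in $x$ have finite averages because $q$ has Gaussian
decay. By Bayes' rule, $\av{f(x,Y)}=\E\{f(X,Y)\,|\,Y\}$. The MMSE
estimator, its error, and the conditional covariance matrix are
\[
\Xh=\av{x},\qquad U=X-\Xh,\qquad \Phi=\av{\xi\xi^T},
\]
where $\xi=x-\Xh$. The vectors $v$ and $\xi$ are functions of $(x,Y)$
which become $W$ and $U$ at $x=X$. Thus
\begin{equation}\label{eq:orth}
\E\{U\,|\,Y\}=0,\qquad \E\{UU^T\,|\,Y\}=\Phi .
\end{equation}
The first identity is the orthogonality principle.

\begin{lem}\label{lem:diff}
Let $F(s)$ be integrable random variables indexed by an open subset of
$\R^n$. Suppose that $s\mapsto F(s)$ is $C^1$ for every outcome and
that $\E\{\|\nabla F(s)\|^2\}$ is locally bounded. Then $\E\{F\}$ is
$C^1$ and $\nabla\E\{F\}=\E\{\nabla F\}$.
\end{lem}
\begin{IEEEproof}
A difference quotient of $F$ in $s_j$ is an average of
$\partial F/\partial s_j$ over a segment. By Jensen's inequality, the
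quotients over short segments are bounded in mean square, hence
uniformly integrable, and their limit commutes with $\E$. Local
uniform integrability of $\nabla F$ also makes $\E\{\nabla F\}$
continuous.
\end{IEEEproof}

The moment bounds in the next lemma come from expressing the errors
through the noise, as in \cite[Prop.~5]{gwsv}.

\begin{lem}\label{lem:mom}
For $s\in(0,\infty)^n$ the following hold.
\begin{enumerate}
\item For fixed $(X,W)$, both $L$ and $\Xh$ are $C^1$ in $s$, and the
integrals defining them can be differentiated under the integral sign.
\item Every absolute moment of $U_i$, $\av{v_j}$, $\Phi_{ij}$, and
$\av{\xi_i\xi_jv_j}$ is locally bounded in $s$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The functions $q$, $x_iq$, and their derivatives in $s$ are
polynomials in $x$ times a Gaussian. They are therefore bounded in
$x$, locally uniformly in $s$, which gives the first claim.

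Next, $s_iU_i=\av{v_i}-W_i$ and $s_i\xi_i=\av{v_i}-v_i$. So each
variable in the second claim is a polynomial in the $1/s_i$, the
$W_i$, and averages $\av{P(v)}=\E\{P(W)\,|\,Y\}$ of monomials $P$. By
Jensen's inequality, the absolute moments of such an average are at
most those of $P(W)$. H\"older's inequality finishes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:cont}
If $h(Y)$ is finite at one positive vector $\lambda^0$, then it is
finite and continuous on $[0,\infty)^n$.
\end{lem}
\begin{IEEEproof}
Let $v^0,q^0,L^0$ correspond to $\lambda^0$. If $c\ge1$ and
$0\le\lambda\le c\lambda^0$ entrywise, then \eqref{eq:v} gives
\[
\|v\|^2\le 2c\|v^0-W\|^2+2\|W\|^2\le 4c\|v^0\|^2+6c\|W\|^2 .
\]
Hence $q\ge (q^0)^{4c}e^{-3c\|W\|^2}$, and Jensen's inequality yields
\[
0\le L\le 4cL^0+3c\|W\|^2 .
\]
The right side is integrable. Since $0<q\le1$, the variable $L$ is
continuous in $\lambda$ for fixed $(X,W)$. As $c$ is arbitrary,
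dominated convergence in \eqref{eq:hL} proves the lemma.
\end{IEEEproof}

\section{Main result of the paper}

We first compute the derivatives of the entropy and then turn to the
entropy power. The two theorems below correspond to Theorems~1 and~2
of \cite{pp08}. In both, $d$ is the diagonal of the MMSE matrix
written as a column, so that $d_i=\E\{\Phi_{ii}\}=\E\{U_i^2\}$.

\subsection{Warm up: The Hessian of the entropy}

\begin{thm}\label{thm:h}
In the model \eqref{eq:model}, suppose that $h(Y)$ is finite for some
positive $\lambda$. Then $h(Y)$ is $C^2$ on $(0,\infty)^n$, where
\begin{equation}\label{eq:Hh}
\nabla_\lambda h(Y)=\tfrac12\,d,\qquad
\nabla^2_\lambda h(Y)=-\tfrac12\,\E\{\Phi\circ\Phi\},
\end{equation}
and it is concave on $[0,\infty)^n$.
\end{thm}
\begin{IEEEproof}
Let $\partial_j$ be the derivative in $s_j$ with $X$, $W$, and $x$
fixed. By \eqref{eq:v}, only the $j$th entry of $v$ depends on $s_j$,
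and $\partial_jv_j=X_j-x_j=U_j-\xi_j$. Therefore
\begin{equation}\label{eq:score}
\partial_j\log q=v_j(\xi_j-U_j).
\end{equation}
From $v_j=\av{v_j}-s_j\xi_j$ and $\av{\xi_i}=0$ we get
$\av{\xi_iv_j}=-s_j\Phi_{ij}$. The chain and quotient rules now give
\begin{align}
\partial_jL&=-\av{\partial_j\log q}
 =s_j\Phi_{jj}+\av{v_j}U_j,\label{eq:dL}\\
\partial_j\Xh_i&=\av{\xi_i\,\partial_j\log q}
 =s_j\Phi_{ij}U_j+\av{\xi_i\xi_jv_j}.\label{eq:dX}
\end{align}
Since $\partial_jU_i=-\partial_j\Xh_i$, it follows that
\begin{equation}\label{eq:dU}
\partial_j(U_i^2)=-2s_j\Phi_{ij}U_iU_j-2\av{\xi_i\xi_jv_j}U_i .
\end{equation}

The last terms of \eqref{eq:dL} and \eqref{eq:dU} are each a function
of $Y$ times an entry of $U$, so they have mean zero by
\eqref{eq:orth}. The same equation gives
$\E\{\Phi_{ij}U_iU_j\}=\E\{\Phi_{ij}^2\}$. By Lemmas~\ref{lem:mom}
and~\ref{lem:cont}, Lemma~\ref{lem:diff} applies to $F=L$ and to
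$F=U_i^2$. Thus $h(Y)$ and $d_i$ are $C^1$, with
\[
\frac{\partial h(Y)}{\partial s_j}=s_jd_j,\qquad
\frac{\partial d_i}{\partial s_j}=-2s_j\E\{\Phi_{ij}^2\}.
\]
Dividing by $d\lambda_j/ds_j=2s_j$ proves \eqref{eq:Hh}.

For $a\in\R^n$, let $A=\diag(a)$ and $B=\Phi^{1/2}A\Phi^{1/2}$. Then
\begin{equation}\label{eq:B}
a^Td=\E\{\tr B\},\qquad a^T(\Phi\circ\Phi)a=\tr(B^2).
\end{equation}
As $B$ is symmetric, $\tr(B^2)\ge0$. So $h(Y)$ is concave on
$(0,\infty)^n$ and, by Lemma~\ref{lem:cont}, on its closure.
\end{IEEEproof}

\subsection{Concavity of the entropy power}

\begin{thm}\label{thm:N}
In the model \eqref{eq:model}, with $X$ arbitrarily distributed,
$N(Y)$ is a concave function of $\lambda\in[0,\infty)^n$ with values
in $(0,+\infty]$. If it is finite for some positive $\lambda$, then it
is finite everywhere, and at every positive $\lambda$
\begin{equation}\label{eq:HN}
\nabla_\lambda^2N(Y)=\frac{N(Y)}{n}
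\Big(\frac{dd^T}{n}-\E\{\Phi\circ\Phi\}\Big)\preceq0 .
\end{equation}
\end{thm}
\begin{IEEEproof}
Suppose first that $N(Y)$ is finite for some positive $\lambda$. The
equality in \eqref{eq:HN} is the chain rule applied to \eqref{eq:EP}
and \eqref{eq:Hh}. Take $a$ and $B$ as in \eqref{eq:B}, and put
$b=\E\{\tr B\}/n$. Then
\begin{align}
a^T\nabla_\lambda^2N(Y)\,a
&=\frac{N(Y)}{n}\big(nb^2-\E\{\tr(B^2)\}\big)\nonumber\\
&=-\frac{N(Y)}{n}\,\E\big\{\tr\big((B-bI)^2\big)\big\}\le0 .
\label{eq:square}
\end{align}
Lemma~\ref{lem:cont} gives finiteness and extends concavity to
$[0,\infty)^n$.

It remains to allow infinite values. Let $\lambda$ lie strictly inside
a segment in $[0,\infty)^n$. If $N(Y)=+\infty$ at $\lambda$, the
concavity inequality at $\lambda$ is trivial. Otherwise, replace $X_i$
by $0$ for each $i$ with $\lambda_i=0$. These gains vanish on the
whole segment, so $Y$ is unchanged there. They can now be raised
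without altering $Y$, so the entropy is finite at a positive vector
and the first case applies.
\end{IEEEproof}

Two supplements, neither of which is needed above, are given in the
appendices. Appendix~\ref{app:bd} extends the Hessian formulas to zero
gains when $X$ has finite fourth moments. Appendix~\ref{app:mat}
repeats the calculation for positive definite gain matrices.

\section{Conclusion}

The multivariate Costa EPI and its Hessian formula follow from the
quotient rule, the orthogonality principle, and one completed square.
Identity \eqref{eq:square} also interprets the curvature. At positive
gains and finite entropy, the second derivative of $N(Y)$ in the
direction $a$ is $-N(Y)$ times the variance of a uniformly chosen
eigenvalue of the random matrix $\Phi^{1/2}\diag(a)\Phi^{1/2}$.

\appendices

\section{The Hessian at zero gains}\label{app:bd}

At $\lambda=0$ the matrix $\Phi$ is the covariance of $X$, so
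\eqref{eq:Hh} and \eqref{eq:HN} need a moment condition to make sense
there. Assume $\E\{\|X\|^4\}<\infty$. Then $h(Y)$ is finite, since $Y$
has finite variance. By dominated convergence, $\Phi$ is defined and
continuous on $[0,\infty)^n$ for fixed $(X,W)$. Moreover,
\[
\Phi_{ij}^2\le\E\{\|X\|^4\,|\,Y\},
\]
and the conditional expectations of a single integrable variable are
uniformly integrable. Hence $d$ and $\E\{\Phi\circ\Phi\}$ are
continuous on $[0,\infty)^n$. Integrate \eqref{eq:Hh} along segments
in the open orthant and let their endpoints approach the boundary.
This shows that \eqref{eq:Hh}, and with it \eqref{eq:HN}, holds on the
boundary with one-sided derivatives.

\section{Positive definite gain matrices}\label{app:mat}

Assume $h(X+W)<\infty$, and let $Y=HX+W$, where $H$ is the symmetric
positive definite square root of a matrix $T\succ0$. We show that
$N(Y)$ is concave in $T$. Concavity of the mutual information in this
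parameter is known \cite{reeves}.

Lemmas~\ref{lem:mom} and~\ref{lem:cont} keep their proofs with $H$ in
place of $\Lambda^{1/2}$, using $HU=\av v-W$, $H\xi=\av v-v$, and the
semidefinite order. Move $T$ along a line $T+tA$ with $A$ symmetric,
and put $K=dH/dt$, so that $HK+KH=A$. Now
$\frac{d}{dt}\log q=v^TK(\xi-U)$ and $\av{\xi v^T}=-\Phi H$. Equations
\eqref{eq:dL} and \eqref{eq:dX} become
\begin{align*}
dL/dt&=\tfrac12\tr(A\Phi)+\av v^TKU,\\
d\Xh/dt&=\Phi HKU+\av{\xi\,v^TK\xi}.
\end{align*}
By \eqref{eq:orth} and Lemma~\ref{lem:diff},
\[
\frac{dh(Y)}{dt}=\frac12\tr\big(A\,\E\{UU^T\}\big),\quad
\frac{d\,\E\{UU^T\}}{dt}=-\E\{\Phi A\Phi\}.
\]
With $B=\Phi^{1/2}A\Phi^{1/2}$, the first two derivatives of $h(Y)$
are therefore $\frac12\E\{\tr B\}$ and $-\frac12\E\{\tr(B^2)\}$. The
square in \eqref{eq:square} then gives $d^2N(Y)/dt^2\le0$.

A failure of concavity for full matrices is reported in
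\cite[Sec.~I-C]{pp08}, in terms of the parameter $HH^T$. For a general
matrix $H$ that parameter does not determine the entropy. The
calculation above shows that no such failure occurs in this model when
$H$ is the positive definite root.

\end{document}
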